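# Ensembles of Mixed States That Are Visibly Incompressible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an ensemble of mixed states can cost the full entropy $S(A)$ of its average state even when the encoder is told which states were emitted. For unassisted compression in finite dimension, we show that it can. We introduce *replaceable* states, defined by a single-copy operator inequality. For these states the visible and blind rates both equal $S(A)$, the entanglement of purification is additive, and the fidelity decays exponentially at every smaller rate. Their regularized Rényi entanglement of purification tends to $S(A)$ as $\alpha\to1^+$.

We then fix any unitarily invariant distribution on states of rank $r\le d/2$ in dimension $d$. Almost surely, for all large $N$, the uniform ensemble of $N$ independent samples is replaceable, and so is every nearby ensemble of $N$ rank-$r$ states. An explicit example is the ensemble of normalized eigenprojectors of the non-identity Pauli operators: for every fixed error below 1, a block of $n$ signals needs $n\log d-O(\log n)$ qubits. The fraction $1/2$ cannot be replaced by a larger constant.

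## I. Introduction

Schumacher's protocol compresses any ensemble $\{p(x),\rho_x\}$ at the entropy $S(A)$ of its average state, and this is optimal for pure states [1]. For mixed states it matters whether the encoder knows the label $x$ (visible compression) or not (blind compression). The blind rate has a single-letter formula [2,3], and Kuroiwa recently proved an exponential strong converse for it [4].

The visible rate is the regularized entanglement of purification [5–7], a quantity that is not additive in general [8,9]. It lies between the Holevo information and $S(A)$. Polloreno has characterized when the lower end is reached with shared randomness [10], and ensembles that can be compressed below the upper end have long been known [11].

Baghali Khanian [12] found mixed sources that reach the upper end, extending a result of Christandl and Winter [13]. In her *partially-exchangeable* states, the system can be swapped with a part of the reference without changing the purified source. She proved that both rates equal $S(A)$ for these states, with a pretty strong converse for errors below $1/(3\sqrt2)$. She also showed that a full strong converse follows whenever the regularized Rényi entanglement of purification is right-continuous at $\alpha=1$.

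This symmetry needs a quantum reference: a partially-exchangeable *ensemble* consists of pure states (Remark 9). We therefore ask the following question.

> Are there ensembles of mixed states whose visible rate is exactly $S(A)$, so that knowing the labels is worthless? If so, does this require a symmetry?

The closest results we know are the one-shot bounds of Jain, Radhakrishnan and Sen [14] and of Bab Hadiashar and Nayak [15]. They show that a single signal from certain random ensembles of projectors cannot be compressed by more than an additive constant. These bounds do not determine the rate of block codes. The lower bounds of [16] do apply to block codes, but only to blind ones.

In this paper we show that such ensembles exist and need no symmetry. We keep one feature of the swap, namely that it is an operator on system and reference that fixes the source. We require this operator to satisfy an inequality, and call the source *replaceable* (Definition 2). Our results, all for unassisted codes, are as follows.

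1. Replaceable sources have visible and blind rate $S(A)$, with an exponential strong converse. The continuity at $\alpha=1$ asked for in [12] holds for them (Theorem 6).
2. Sufficiently large samples from a unitarily invariant distribution on states of rank $r\le d/2$ are almost surely replaceable, and so are their small rank-preserving perturbations (Theorem 11). The Pauli ensemble is an explicit example (Proposition 10). For all these ensembles we also bound the lower-order terms (Corollary 7).
3. Large Haar-random ensembles of normalized projectors of rank at least $\big(\frac12+\frac1{2\log d}\big)d$ almost surely have visible rate below $S(A)$. So does every ensemble of full-rank states in dimension $d\ge2$ (Proposition 15).

The converse passes from an operator that fixes the source to the projector onto the fixed space. This strategy is due to Kondra et al. [17] and Beigi and Tomamichel [18], who apply it to channel capacities using polynomial approximation. We use a classical estimate for analytic functions instead. The new ingredients are the criterion itself, the overlap bound it implies (Lemma 3), and the proof that it is stable under perturbations.

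Section II describes the model. Section III proves the converse bounds, Section IV constructs replaceable ensembles, and Section V treats ensembles of high rank. Section VI is a discussion.

**Notation.** All systems are finite dimensional, $d=|A|$, and $\log$ is the binary logarithm. The norms $\|\cdot\|$ and $\|\cdot\|_2$ are the operator and Hilbert–Schmidt norms. Inverses are taken on the support, and identity factors are often omitted. The fidelity is $F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1$. For an operator $U$ on $A$ we write $|U\rangle\!\rangle=\sum_iU|i\rangle\otimes|i\rangle$.

The Rényi entanglement of purification $E_{\alpha,p}(A:R)_\rho$ is the infimum of $S_\alpha(AE)_\Psi$ over all purifications $|\Psi\rangle^{AREE'}$ of $\rho^{AR}$, where $S_\alpha(\omega)=\frac1{1-\alpha}\log\operatorname{Tr}\omega^\alpha$. The von Neumann entropy gives $E_p$. A superscript $\infty$ denotes regularization.

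## II. Compression model

We use the model of [12]. A source is a state $\rho^{AR}$, where $A$ is to be compressed and $R$ is an inaccessible reference. We write $\bar\rho=\rho^A$. An ensemble is the source
$$\rho^{AR}=\sum_xp(x)\,\rho_x^A\otimes|x\rangle\langle x|^R .$$

A code for $n$ copies consists of an encoding channel with output dimension $M$ and a decoding channel. No entanglement or randomness is shared. A blind encoder acts on $A^n$. A visible encoder also holds a system that extends the source, such as a copy of $x^n$. Our converse bounds hold for every extension.

If $\xi^{A^nR^n}$ is the decoded state, the code has fidelity $\overline F=F(\rho^{\otimes n},\xi)$ and error $\sqrt{1-\overline F^2}$. The least $M$ that allows error $\epsilon$ is denoted by $\mathcal M(n,\epsilon)$. For ensembles we also consider the mean squared fidelity
$$\overline{F^2}=\sum_{x^n}p(x^n)F(\rho_{x^n},\xi_{x^n})^2 .$$

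Define
$$f_n(M):=\sup\,\langle\Psi|\Pi_0|\Psi\rangle ,$$
where the supremum is over purifications $|\Psi\rangle^{A^nR^nEE'}$ of $\rho^{\otimes n}$ and projectors $\Pi_0$ on $A^nE$ of rank at most $M$.

**Lemma 1.** *Every code of dimension $M$ satisfies $\overline F^{\,2}\le f_n(M)$. For ensembles, also $\overline{F^2}\le f_n(M)$.*

*Proof.* Dilate the decoder to an isometry into $A^nE$, and let $\Pi_0$ project onto its range. The decoded state has a purification $\varphi$ with $\Pi_0\varphi=\varphi$. By Uhlmann's theorem, some purification $\Psi$ of the source satisfies $\overline F=|\langle\Psi|\varphi\rangle|\le\|\Pi_0\Psi\|$.

For an ensemble, apply this argument to each $x^n$ separately to obtain vectors $\Psi_{x^n}$. Then take $\Psi=\sum_{x^n}\sqrt{p(x^n)}\,\Psi_{x^n}\otimes|x^n\rangle^{R^n}|x^n\rangle$, with the last register included in $E'$. ∎

## III. Compression of replaceable states

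### A. Replaceable states and an overlap bound

Assume that $\bar\rho$ is invertible, and let $A_1,A_2,A_3$ be copies of $A$. For an operator $K$ on $AR$ define
$$\Gamma(K):=\operatorname{Tr}_R\Big[K^{A_2R}\big(\rho^{A_1R}\otimes|\mathbb 1\rangle\!\rangle\langle\!\langle\mathbb 1|^{A_2A_3}\big)(K^{A_2R})^\dagger\Big].$$
Let $\gamma(K)\ge0$ be the least number such that
$$\Gamma(K)\le\gamma(K)^2\;\bar\rho\otimes\bar\rho\otimes\mathbb 1 .$$

Purifying $\rho$ shows that $\Gamma(K)=\Theta(K)\Theta(K)^\dagger$ for a matrix $\Theta(K)$ that is linear in $K$. Hence $\gamma(K)=\|(\bar\rho\otimes\bar\rho\otimes\mathbb 1)^{-1/2}\Theta(K)\|$ is a seminorm. It is multiplicative under tensor products of sources and operators.

**Definition 2.** A state $\rho^{AR}$ with invertible $\bar\rho$ is *replaceable* if there are a projector $P$ and an operator $W$ on $AR$ such that
$$P\rho=\rho,\qquad PW=WP=0,\qquad\|W\|\le1,\qquad\gamma(P+W)\le1 .$$
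It is *strictly replaceable* if one can take $\|W\|<1$.

The operator $U=P+W$ does nothing when it acts on $A$ and $R$. The last condition describes what happens when it acts instead on an outside system and $R$, and $R$ is then discarded. The resulting map is dominated by the channel that replaces the outside system with a fresh copy of $\bar\rho$, independent of $A$. For an ensemble and $U=\sum_xU_x\otimes|x\rangle\langle x|$, the condition reads
$$\sum_xp(x)\,\rho_x\otimes|U_x\rangle\!\rangle\langle\!\langle U_x|\;\le\;\bar\rho\otimes\bar\rho\otimes\mathbb 1. \tag{1}$$
Tensor products of replaceable states are replaceable, with $P=P_1\otimes P_2$ and $U=U_1\otimes U_2$.

**Lemma 3.** *Let $|\Psi\rangle^{AREE'}$ purify a state $\rho^{AR}$ with invertible $\bar\rho$. Let $\Pi$ be a projector on $AE$ and $\tau\ge0$ an operator on $E$ such that*
$$[\Pi,\tau]=0,\qquad\operatorname{Tr}_A\Pi\le L\tau,\qquad\Pi\bar\rho\,\Pi\le\lambda\Pi .$$
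*Then every operator $K$ on $AR$ satisfies*
$$|\langle\Psi|\Pi K\Pi|\Psi\rangle|\le\gamma(K)\,\lambda L\operatorname{Tr}\tau .$$

*Proof.* Let $\psi$ be the marginal of $\Psi$ on $ARE$. The projector $\Pi$ is supported in $A\otimes\operatorname{supp}\tau$, and $\psi$ is supported in $\operatorname{supp}\rho\otimes E$. Therefore $\langle\Psi|\Pi K\Pi|\Psi\rangle=\operatorname{Tr}XY$ with
$$X=\Pi K\Pi\,\tau^{-1/2}\rho^{1/2},\qquad Y=\rho^{-1/2}\tau^{1/2}\psi .$$
We bound the Hilbert–Schmidt norms of both factors. First,
$$\|Y\|_2^2=\operatorname{Tr}[(\rho^{-1}\otimes\tau)\psi^2]=\langle\Psi|\rho^{-1}\otimes\tau\otimes\Psi^{E'}|\Psi\rangle\le\operatorname{Tr}\tau . \tag{2}$$
The second equality uses $\psi|\Psi\rangle=\Psi^{E'}|\Psi\rangle$. The inequality holds because $\operatorname{Tr}_{AR}[\rho^{-1}|\Psi\rangle\langle\Psi|]$ is a projector on $EE'$, by the Schmidt decomposition.

Next, write $\Pi=\sum_{ij}|i\rangle\langle j|\otimes\Pi_{ij}$ and put $B=\sum_{ij}\langle j|^{A_1}\langle i|^{A_3}\otimes\Pi_{ij}$. Identifying $A_2$ with $A$, we obtain
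$$
\begin{aligned}
\operatorname{Tr}_R[K\Pi\rho\Pi K^\dagger]
&=\sum_{i,j,i',j'}\operatorname{Tr}_R\big[K\big(|i\rangle\langle i'|\otimes\langle j|\rho|j'\rangle\big)K^\dagger\big]\otimes\Pi_{ij}\Pi_{i'j'}^\dagger\\
&=B\,\Gamma(K)B^\dagger\\
&\le\gamma(K)^2\,\bar\rho\otimes\operatorname{Tr}_A(\Pi\bar\rho\,\Pi)\\
&\le\gamma(K)^2\lambda L\;\bar\rho\otimes\tau ,
\end{aligned}
$$
where the third line is the definition of $\gamma(K)$ and the last line uses the hypotheses on $\Pi$. Since $\tau$ commutes with $\Pi$, $K$ and $\rho$, we have $\tau^{-1}\Pi\ge0$ and
$$\|X\|_2^2=\operatorname{Tr}\big[\tau^{-1}\Pi\operatorname{Tr}_R(K\Pi\rho\Pi K^\dagger)\big]\le\gamma(K)^2\lambda L\operatorname{Tr}[\Pi\bar\rho]\le\gamma(K)^2\lambda^2L^2\operatorname{Tr}\tau. \tag{3}$$
The claim follows from Eqs. (2), (3) and the Cauchy–Schwarz inequality. ∎

### B. Strong converse and additivity

For $\lambda>0$, let $T$ project onto the eigenspaces of $\bar\rho^{\otimes n}$ with eigenvalue at most $\lambda$. Put
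$$\eta_n(\lambda):=\operatorname{Tr}\bar\rho^{\otimes n}(\mathbb 1-T),\qquad J:=2+\log(Md^n).$$
The next lemma holds for every source. It uses the standard device of pinching with a rounded spectrum to produce a projector to which Lemma 3 applies.

**Lemma 4.** *Let $\Psi$ and $\Pi_0$ be as in the definition of $f_n(M)$. Suppose that $a:=\|\Pi_0T\Psi\|^2>0$, and put $L=2JM/a$. Then there are a projector $\Pi$ on $A^nE$ and an operator $\tau\ge0$ on $E$, commuting with $\Pi$, such that*
$$\langle\Psi|\Pi|\Psi\rangle\ge\frac a2,\quad\operatorname{Tr}\tau\le3,\quad\operatorname{Tr}_{A^n}\Pi\le L\tau,\quad\Pi\bar\rho^{\otimes n}\Pi\le\lambda\Pi,\quad\operatorname{Tr}_E\Pi\le\lambda L\,\mathbb 1 .$$

*Proof.* Let $Q$ project onto the support of $\operatorname{Tr}_{A^n}\Pi_0$, which has dimension $D\le Md^n$. Put $\omega=(T\otimes Q)\Psi^{A^nE}(T\otimes Q)$, so that $\operatorname{Tr}\Pi_0\omega=a$.

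On the range of $Q$, round each eigenvalue of $\omega^E$ up to the nearest number $2^j/D$ with $0\le j\le\lceil\log D\rceil$. This defines $\tau\ge\omega^E$ with $\operatorname{Tr}\tau\le2\operatorname{Tr}\omega+1\le3$. On that range $\tau$ has at most $J$ spectral projectors $Q_j$, and they commute with $\omega^E$. The pinched operator $\omega'=\sum_jQ_j\omega Q_j$ therefore satisfies
$$\operatorname{Tr}_{A^n}\omega'=\omega^E\le\tau,\qquad\operatorname{Tr}_E\omega'\le T\bar\rho^{\otimes n}T\le\lambda\mathbb 1 .$$

Let $\Pi$ project onto the eigenspaces of $\omega'$ with eigenvalue at least $1/L$. It commutes with every $Q_j$, and it satisfies $\Pi\le L\omega'$ and $\Pi\le T\otimes Q$. This gives all the claims except the first.

For the first claim, let $\Pi_1$ project onto $\sum_jQ_j\operatorname{ran}\Pi_0$. It has rank at most $JM$, dominates $\Pi_0$, and commutes with every $Q_j$. Hence
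$$a\le\operatorname{Tr}\Pi_1\omega=\operatorname{Tr}\Pi_1\omega'\le\operatorname{Tr}\Pi\omega'+\frac{JM}L=\langle\Psi|\Pi|\Psi\rangle+\frac a2,$$
where the second inequality follows from $\omega'\le\Pi\omega'+\mathbb 1/L$. ∎

**Proposition 5.** *Let $\rho^{AR}$ be replaceable, with $\|W\|\le\kappa$ for some $\kappa\in(0,1]$, and put $c=\gamma(W)$. For all $n$, $M$, $\lambda>0$ and $t\in(0,1]$,*
$$\sqrt{f_n(M)}\le\sqrt{\eta_n(\lambda)}+2^{1/6}\big(12JM\lambda e^{cnt}\big)^{\theta/6} \tag{4}$$
*holds with $\theta=t/\pi$. If $\kappa<1$, it also holds with $\theta=\log\kappa/\log(\kappa t)$.*

*Proof.* Fix $\Psi$ and $\Pi_0$, and let $a$ be as in Lemma 4. Since $\|\Pi_0\Psi\|\le\sqrt{\eta_n(\lambda)}+\sqrt a$, it suffices to bound $a$, and we may assume $a>0$. Take $\Pi$ from Lemma 4, put $b=\langle\Psi|\Pi|\Psi\rangle\ge a/2$, and consider the polynomial
$$g(z):=\frac1b\langle\Psi|\Pi\,(P+zW)^{\otimes n}\,\Pi|\Psi\rangle .$$
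It has three properties.

First, $|g(z)|\le1$ for $|z|\le1/\kappa$, because $P+zW$ is then a contraction.

Second, $P^{\otimes n}\Psi=\Psi$ implies
$$g(0)=\frac1b\|P^{\otimes n}\Pi\Psi\|^2\ge\frac1b|\langle\Psi|\Pi|\Psi\rangle|^2=b .$$

Third, for $|z-1|\le t$ the triangle inequality gives $\gamma(P+zW)\le1+ct$. Lemma 3, applied to $\rho^{\otimes n}$, then yields
$$|g(z)|\le\frac{3\lambda L(1+ct)^n}b\le\frac\Lambda{a^2},\qquad\Lambda:=12JM\lambda e^{cnt}. \tag{5}$$

By Lemma 16 in the Appendix, these properties imply $a/2\le(\Lambda/a^2)^\theta$. As $a\le1$ and $\theta\le1$, we conclude that $a^3\le2\Lambda^\theta$. ∎

**Theorem 6.** *Let $\rho^{AR}$ be replaceable.*

*(i) For every $\delta>0$ there is $k>0$ such that, for all large $n$, every visible or blind code with $\log M\le n(S(A)-\delta)$ has $\overline F^{\,2}\le2^{-kn}$. Both optimal rates equal $S(A)$.*

*(ii) For every $n$,*
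$$\lim_{\alpha\to1^+}E^\infty_{\alpha,p}(A:R)_\rho=E_p^\infty(A:R)_\rho=\frac1nE_p(A^n:R^n)_{\rho^{\otimes n}}=S(A).$$

*Proof.* (i) Choose $\lambda=2^{-n(S(A)-\delta/2)}$, and fix $t\in(0,1]$ with $e^{ct}\le2^{\delta/4}$. By Hoeffding's inequality, $\eta_n(\lambda)$ is exponentially small. The bracket in Eq. (4) is at most $12J2^{-n\delta/4}$, and $J=O(n)$. Hence $f_n(M)\le2^{-kn}$ for some $k>0$ and all large $n$, and Lemma 1 applies. Schumacher compression achieves $S(A)$.

(ii) We may assume $S(A)>0$. Take $0<\delta<S(A)$ and $M=\lfloor2^{n(S(A)-\delta)}\rfloor$. For any purification, the $M$ largest eigenvalues of $\Psi^{A^nE}$ sum to at most $f_n(M)$, and each remaining eigenvalue is at most $1/M$. So for $\alpha>1$ and large $n$,
$$\operatorname{Tr}(\Psi^{A^nE})^\alpha\le2^{-kn}+M^{1-\alpha}.$$
It follows that $E^\infty_{\alpha,p}\ge\min\{k/(\alpha-1),\,S(A)-\delta\}$. Letting $\alpha\to1^+$ and then $\delta\to0$ gives the lower bound. The reverse inequalities
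$$E^\infty_{\alpha,p}\le E_p^\infty\le\tfrac1nE_p(A^n:R^n)\le S(A)$$
follow from monotonicity in $\alpha$, subadditivity of $E_p$, and the choice of a trivial $E$. ∎

### C. Lower-order terms

Let $V=\operatorname{Tr}\bar\rho(\log\bar\rho)^2-S(A)^2$, and let $\Phi$ be the standard normal distribution function. Part (ii) below has the same first two terms as the expansion of Datta and Leditzky for ensembles of pure states [19].

**Corollary 7.** *Let $\rho^{AR}$ be strictly replaceable.*

*(i) If $\bar\rho=\mathbb 1/d$, then for every fixed $\epsilon<1$, visible and blind compression both satisfy*
$$n\log d-O(\log n)\le\log\mathcal M(n,\epsilon)\le n\log d .$$

*(ii) Suppose that the source is an ensemble and $V>0$, and fix $q\in(0,1)$. The least dimension of a visible code with $\overline{F^2}\ge q$ satisfies*
$$\log M=nS(A)+\sqrt{nV}\,\Phi^{-1}(q)+O(\log^2n).$$

*Proof.* We may assume $M\le d^n$, so that $J=O(n)$. We use Eq. (4) with $t=1/n$ and the second value of $\theta$, for which $1/\theta=O(\log n)$.

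(i) For $\lambda=d^{-n}$ we have $\eta_n(\lambda)=0$. Lemma 1 and Eq. (4) give
$$n\log d-\log M\le\log(12Je^c)+\frac1\theta\log\frac2{(1-\epsilon^2)^3}=O(\log n).$$

(ii) Take $\lambda=2^{-C\log^2n}/M$. If the constant $C$ is large enough, the last term of Eq. (4) is at most $n^{-1/2}$ for large $n$. Hence $\eta_n(\lambda)\ge q-2n^{-1/2}$.

Now $\eta_n(\lambda)$ is the probability that a sum of $n$ i.i.d. bounded variables, of mean $S(A)$ and variance $V$, is less than $\log(1/\lambda)$. The Berry–Esseen theorem therefore gives
$$\log(1/\lambda)\ge nS(A)+\sqrt{nV}\,\Phi^{-1}(q)-O(1),$$
which proves the converse.

For achievability, the same theorem provides $\lambda$ with $\eta_n(\lambda)\ge q$ and $\log(1/\lambda)=nS(A)+\sqrt{nV}\Phi^{-1}(q)+O(1)$. The encoder sends the normalized state proportional to $(\mathbb 1-T)\rho_{x^n}(\mathbb 1-T)$, or any state in the range of $\mathbb 1-T$ if this vanishes. That range has dimension at most $1/\lambda$. The squared fidelity is $\operatorname{Tr}(\mathbb 1-T)\rho_{x^n}$, and its mean is $\eta_n(\lambda)$. ∎

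### D. Partially-exchangeable states

The same argument removes the error restriction from the pretty strong converse of [12]. This by-product is the compression analogue of the theorem on antidegradable channels in [17]. The overlap estimate below is closely related to those in [17,20].

**Proposition 8.** *The conclusions of Theorem 6 hold for every partially-exchangeable state.*

*Proof.* Embed $R$ into $A'R'$ as in the definition of these states. Then $U\rho=\rho$ for $U=\pm\mathrm{SWAP}_{AA'}$ with a suitable sign. Put $P=(\mathbb 1+U)/2$ and $W=P-\mathbb 1$. Only Eq. (5) needs a new proof. We expand
$$(P+zW)^{\otimes n}=\sum_{I\subseteq\{1,\dots,n\}}\Big(\frac{1-z}2\Big)^{|I|}\Big(\frac{1+z}2\Big)^{n-|I|}U^{\otimes n}U_I ,$$
where $U_I$ applies $U$ at the positions in $I$. It is a sum of $d^{2|I|}$ products $X^{A^n}\otimes Y^{A'^n}$ of contractions.

Write $\Pi=vv^\dagger$ with $v$ an isometry, and put $v_e=\langle e|^Ev$ for a basis of $E$. Then
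$$\|\Pi U^{\otimes n}(X\otimes Y)\Pi\|=\Big\|\sum_eXv_e\otimes v_e^\dagger Y\Big\|\le\Big\|\sum_ev_ev_e^\dagger\Big\|=\|\operatorname{Tr}_E\Pi\|\le\lambda L,$$
where the first inequality is $\|\sum_ex_ey_e\|^2\le\|\sum_ex_ex_e^\dagger\|\,\|\sum_ey_e^\dagger y_e\|$ and the last is from Lemma 4. Summing over $I$ gives Eq. (5) with $c=(d^2+1)/2$. ∎

**Remark 9.** A partially-exchangeable ensemble has only pure members. Purify it as $\sum_x\sqrt{p(x)}|\psi_x\rangle^{AC}|x\rangle^{C'}|x\rangle^R$. Projecting $C'$ onto $x$ leaves a swap-invariant state $\psi_x^{AC}\otimes\varphi_x^{A'R'}$. In this state $A'$ is uncorrelated with $C$, so $A$ is too, and $\rho_x$ is pure.

## IV. Ensembles of rank at most half the dimension

### A. The Pauli ensemble

**Proposition 10.** *Let $d=2^m$. The uniform ensemble of the states $\rho_{\sigma,s}=(\mathbb 1+s\sigma)/d$, where $s=\pm1$ and $\sigma$ is a non-identity Pauli operator on $m$ qubits, is strictly replaceable.*

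*Proof.* Let $U_{\sigma,s}=d^{-2}\mathbb 1+(1-d^{-2})s\sigma$. It acts as $1$ on the support of $\rho_{\sigma,s}$ and as $-(1-2d^{-2})$ on the kernel. By convexity,
$$|U_{\sigma,s}\rangle\!\rangle\langle\!\langle U_{\sigma,s}|\le d^{-2}|\mathbb 1\rangle\!\rangle\langle\!\langle\mathbb 1|+(1-d^{-2})|\sigma\rangle\!\rangle\langle\!\langle\sigma| .$$
The right side does not depend on $s$, and the average of $\rho_{\sigma,s}$ over $s$ is $\mathbb 1/d$. The $d^2$ Pauli operators form an orthogonal basis with squared norm $d$, so the average of the right side over $\sigma$ is $\mathbb 1/d$. This proves Eq. (1). ∎

These states have rank $d/2$, and the Holevo information of the ensemble is one bit. By Corollary 7(i), an encoder who knows all the labels saves only $O(\log n)$ of the $nm$ qubits, for any fixed error below 1.

### B. Ensembles without symmetry

**Theorem 11.** *Let $1\le r\le d/2$, and let $\mu$ be a unitarily invariant probability distribution on the states of rank $r$ in dimension $d$. Draw $\rho_1,\rho_2,\dots$ independently from $\mu$. Almost surely, for all sufficiently large $N$, the uniform ensemble of $\rho_1,\dots,\rho_N$ is strictly replaceable. So is every ensemble of $N$ rank-$r$ states whose states and probabilities are sufficiently close to it.*

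In this subsection $\rho$ denotes a member of an ensemble, $P$ its support projector, and $Q=\mathbb 1-P$. We write $\mathbb E$ for the ensemble average, so $\bar\rho=\mathbb E\rho$. To each $\rho$ we must assign $U=P+W$, with $W=QWQ$ and $\|W\|<1$, such that
$$H:=\bar\rho\otimes\bar\rho\otimes\mathbb 1-\mathbb E\,\rho\otimes|U\rangle\!\rangle\langle\!\langle U|\ge0 .$$

Continuity alone cannot give this, because $H$ is never positive definite. Indeed, consider the $d$-dimensional space $\mathcal L$ of vectors $e(v)=\sum_j|j\rangle|v\rangle|j\rangle$. Using $\rho U^\dagger=\rho$ we find
$$He(v)=\sum_i\Big[\big((\bar\rho\otimes\bar\rho)\,\mathrm{SWAP}-\mathbb E\,\rho\otimes U\big)|v\rangle|i\rangle\Big]\otimes|i\rangle ,$$
and $\langle e(v)|H|e(v)\rangle=0$. We therefore need $H$ to vanish on $\mathcal L$, which happens exactly when
$$\mathbb E\,\rho\otimes U=(\bar\rho\otimes\bar\rho)\,\mathrm{SWAP}. \tag{6}$$
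The first lemma below solves this equation for $\mu$ and shows that $H$ is then positive definite on $\mathcal L^\perp$. The second allows us to solve it exactly for all nearby ensembles.

**Lemma 12.** *Let $\zeta=-(r-1/d)/(d-r)$ and $U_0=P+\zeta Q$. Then $|\zeta|<1$, and Eq. (6) holds for $\mu$ and $U_0$. The corresponding operator $H_0$ is positive semidefinite, and its kernel is exactly $\mathcal L$.*

*Proof.* The bound $|\zeta|<1$ follows from $r\le d/2$. By invariance, $\bar\rho=\mathbb 1/d$, and $\mathbb E\,\rho\otimes U_0$ is a linear combination of $\mathbb 1$ and $\mathrm{SWAP}$. Its trace is $\operatorname{Tr}U_0=1/d$, and its trace against $\mathrm{SWAP}$ is $\operatorname{Tr}\rho U_0=1$. So it equals $\mathrm{SWAP}/d^2$, which is Eq. (6).

The operator $H_0$ commutes with $u\otimes u\otimes\bar u$ for all unitaries $u$. Let $\mathcal L'$ be the space of vectors $e'(v)=|v\rangle|\mathbb 1\rangle\!\rangle=\mathrm{SWAP}_{12}\,e(v)$. The standard decomposition of this representation [21] is
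$$(\mathbb C^d)^{\otimes3}=(\mathcal L+\mathcal L')\oplus\mathcal V_+\oplus\mathcal V_- .$$
Here $\mathcal L+\mathcal L'$ consists of two copies of the defining representation. The spaces $\mathcal V_\pm$ lie in the $\pm1$ eigenspaces of $\mathrm{SWAP}_{12}$. They are irreducible, with highest weights $(2,0,\dots,0,-1)$ and $(1,1,0,\dots,0,-1)$, except that $\mathcal V_-=0$ when $d=2$. By Schur's lemma, $H_0$ preserves the three summands and is a scalar on each of $\mathcal V_\pm$.

Since $H_0$ vanishes on $\mathcal L$, its quadratic form at $e(w)+e'(v)$ equals
$$\langle e'(v)|H_0|e'(v)\rangle=\frac{1-|\operatorname{Tr}U_0|^2}{d}\|v\|^2=\frac{d^2-1}{d^3}\|v\|^2 . \tag{7}$$
This proves the claim on the first summand.

To find the signs of the two scalars we compute traces. We have $\operatorname{Tr}[H_0\,\mathrm{SWAP}_{12}]=1-\mathbb E\operatorname{Tr}\rho U_0^2=0$. So the trace of $H_0$ over either eigenspace of $\mathrm{SWAP}_{12}$ is
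$$\frac{d-\operatorname{Tr}U_0^2}2=\frac{(d-2r+1/d)(d-1/d)}{2(d-r)}\ge\frac{d^2-1}{d^3},$$
where the inequality is equivalent to $(d^2-1)(d-2r)\ge0$.

The complement of $\mathcal V_\pm$ in its eigenspace has the orthonormal basis $(e'(v)\pm e(v))/\sqrt{2(d\pm1)}$, with $v$ running over an orthonormal basis of $\mathbb C^d$. By Eq. (7), it contributes $(d\mp1)/(2d^2)$ to the trace. The trace over $\mathcal V_\pm$ is thus at least
$$\frac{d^2-1}{d^3}-\frac{d\mp1}{2d^2}=\frac{(d\mp1)(d\pm2)}{2d^3},$$
which is positive whenever $\mathcal V_\pm\ne0$. ∎

Let $\mathcal K$ be the space of operators $Z=\sum_ka_k\otimes b_k$ on $\mathbb C^d\otimes\mathbb C^d$ with $\sum_ka_kb_k=\sum_kb_ka_k=0$. For $Z\in\mathcal K$ define
$$w_Z(\rho):=\sum_k\operatorname{Tr}(\rho a_k)\,Qb_kQ,\qquad G(Z):=\mathbb E\,\rho\otimes w_Z(\rho).$$
Since $\rho Q=Q\rho=0$, the linear map $G$ sends $\mathcal K$ into itself for every ensemble.

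**Lemma 13.** *For the distribution $\mu$, the map $G$ is invertible on $\mathcal K$.*

*Proof.* Suppose that $G(Z)=0$. Then $\mathbb E\|w_Z(\rho)\|_2^2=\operatorname{Tr}Z^\dagger G(Z)=0$. By invariance and continuity, $w_Z$ vanishes on a whole unitary orbit. Averaging over the unitaries that commute with $P$ gives
$$\sum_k\operatorname{Tr}(Pa_k)\,Qb_kQ=0$$
for every projector $P$ of rank $r$.

Fix a vector $v\ne0$. The rank-$r$ projectors on $v^\perp$ span all operators on $v^\perp$, because either $r\le d-2$ or $d=2$. Hence
$$\sum_k\langle w|a_k|w\rangle\langle v|b_k|v\rangle=0\qquad\text{for all }w\perp v .$$
In terms of the map $\mathcal Z(X)=\sum_ka_kXb_k$, this says that $\operatorname{Tr}[X^\dagger\mathcal Z(X)]=0$ for every traceless rank-one matrix $X=|w\rangle\langle v|$.

Fix one such $X$ and consider the function
$$(g,h)\mapsto\operatorname{Tr}\big[(hXh^{-1})^\dagger\,\mathcal Z(gXg^{-1})\big]$$
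on $GL_d(\mathbb C)\times GL_d(\mathbb C)$. It is holomorphic in $g$, antiholomorphic in $h$, and zero for $g=h$. So its power series at $(\mathbb 1,\mathbb 1)$ vanishes, and the function is identically zero.

The conjugates of $X$ span the traceless matrices. Thus $\mathcal Z$ maps traceless matrices to multiples of $\mathbb 1$. But $Z\in\mathcal K$ means that $\mathcal Z(\mathbb 1)=0$ and that every output of $\mathcal Z$ is traceless. Therefore $\mathcal Z=0$, and so $Z=0$. ∎

*Proof of Theorem 11.* Call the averages of the monomials of degree at most 7 in the entries of $\rho$ and $P$ the *moments* of an ensemble. By the strong law of large numbers, the moments of the sampled ensembles converge almost surely to those of $\mu$. The moments also depend continuously on the probabilities and on the rank-$r$ states. It is therefore enough to show that a finite ensemble of rank-$r$ states is strictly replaceable if its moments are close enough to those of $\mu$.

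For such an ensemble $\bar\rho$ is invertible, and $G$ is invertible by Lemma 13. Put
$$\Delta:=(\bar\rho\otimes\bar\rho)\,\mathrm{SWAP}-\mathbb E\,\rho\otimes U_0 .$$
Each of the maps $a\otimes b\mapsto ab$ and $a\otimes b\mapsto ba$ sends both terms to $\bar\rho$, so $\Delta\in\mathcal K$. Define
$$Z=G^{-1}(\Delta),\qquad W=\zeta Q+w_Z(\rho),\qquad U=P+W .$$
Then Eq. (6) holds exactly, so $H$ vanishes on $\mathcal L$.

The objects $\Delta$, $G$, $Z$ and $H$ are continuous functions of the moments. As the moments approach those of $\mu$, Lemma 12 gives $\Delta\to0$, and hence $Z\to0$ and $H\to H_0$. Since $|\zeta|<1$, we eventually have $\|W\|<1$ for all $\rho$. Since $H_0$ is positive definite on the fixed subspace $\mathcal L^\perp$, so is $H$ eventually. As $H$ is Hermitian and vanishes on $\mathcal L$, this gives $H\ge0$. ∎

**Remark 14.** The converse bounds of Theorem 6(i) and Corollary 7(i) also hold for the continuous ensemble of all Haar rotations of a fixed state of rank at most $d/2$, with $\overline F$ read as the average fidelity. By Lemma 12 and Carathéodory's theorem, some finite ensemble on this orbit has $\bar\rho=\mathbb 1/d$ and $H=H_0$, so it is strictly replaceable. Rotating each of its signals by an independent Haar unitary produces the continuous ensemble. Any code for the latter does at least as well for some fixed choice of the rotations, and these can be absorbed into the encoder and decoder.

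## V. Ensembles of higher rank

Some restriction on the rank is necessary. An extension $\rho_x^{AE}$ of each member of an ensemble gives the upper bound $S(\sum_xp(x)\rho_x^{AE})$ on both $E_p(A:R)$ and the visible rate [5,11]. We apply this bound in two ways.

**Proposition 15.** *Let $d\ge2$. The visible rate is strictly less than $S(A)$ in both of the following cases.*

*(i) The ensemble is finite and all its states have full rank.*

*(ii) The ensemble is uniform on $N$ independent Haar-random normalized projectors of rank $r\ge\big(\frac12+\frac1{2\log d}\big)d$. Here the claim holds almost surely for all large $N$.*

*Proof.* (i) Let $\phi$ project onto an eigenvector of $\bar\rho$ with the smallest eigenvalue $\lambda_{\min}$. For small $t>0$, each $\rho_x'=(\rho_x-t\phi)/(1-t)$ is a state. The channel $X\mapsto(1-t)X+t\phi\operatorname{Tr}X$ maps $\rho'_x$ to $\rho_x$. Its dilation gives extensions whose average has the entropy of $\bar\rho'=\sum_xp(x)\rho'_x$. Finally,
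$$S(\bar\rho')<-\operatorname{Tr}\bar\rho'\log\bar\rho=\frac{S(A)+t\log\lambda_{\min}}{1-t}\le S(A),$$
where the first inequality holds because $\bar\rho'\ne\bar\rho$, and the last because $S(A)\le-\log\lambda_{\min}$.

(ii) Use the purifications $|\sqrt{\rho_x}\rangle\!\rangle$, and put $\beta=r/d$. Their average converges almost surely to the isotropic state with weight $\beta$ on the maximally entangled vector. With $h$ the binary entropy, this state has entropy
$$h(\beta)+(1-\beta)\log(d^2-1)<1+2(1-\beta)\log d\le\log d .$$
On the other hand, $S(A)$ converges to $\log d$. ∎

## VI. Discussion

We have shown that knowledge of the labels can be worthless for ensembles of mixed states. For every rank $r\le d/2$ and all large $N$, this happens on a non-empty open set of ensembles of $N$ rank-$r$ states. On that set the regularized formula for the visible rate reduces to $S(A)$, the strong converse is exponential, and the second-order term under the mean squared fidelity is that of a pure-state source.

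Replaceability is a sufficient condition, and we have not characterized all ensembles of visible rate $S(A)$. For random projectors, Theorem 11 and Proposition 15 leave open the range $\frac12<\frac rd<\frac12+\frac1{2\log d}$. Theorem 11 gives no explicit bound on $N$, although $2(d^2-1)$ states suffice in the Pauli example. We do not know whether the $O(\log n)$ term in Corollary 7(i) can be replaced by a constant. Our results also leave open the question of [12] on the continuity of $E^\infty_{\alpha,p}$ at $\alpha=1$ for arbitrary sources.

## Appendix: An auxiliary lemma

The following are two cases of the classical two-constants theorem.

**Lemma 16.** *Let $\kappa,t\in(0,1]$ and $\varepsilon>0$. Let $g$ be a polynomial with $|g(z)|\le1$ for $|z|\le1/\kappa$ and $|g(z)|\le\varepsilon$ for $|z-1|\le t$. Then $|g(0)|\le\varepsilon^{t/\pi}$. If $\kappa<1$, then also $|g(0)|\le\varepsilon^{\log\kappa/\log(\kappa t)}$.*

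*Proof.* The function $\log|g|$ is subharmonic, and $|e^{i\varphi}-1|\le|\varphi|$. Hence
$$\log|g(0)|\le\frac1{2\pi}\int_{-\pi}^\pi\log|g(e^{i\varphi})|\,d\varphi\le\frac t\pi\log\varepsilon .$$

For $\kappa<1$, put $z(u)=\dfrac{\kappa-u}{\kappa(1-\kappa u)}$. This maps the unit disc onto the disc of radius $1/\kappa$, and $z(\kappa)=0$. For $|u|\le\kappa t$,
$$|z(u)-1|=\frac{|u|(1-\kappa^2)}{\kappa|1-\kappa u|}\le t .$$
The second bound now follows from Hadamard's three-circles theorem, applied to $g(z(u))$ with radii $\kappa t\le\kappa<1$. ∎
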